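# Convex Recovery of Overcomplete Latent Feature Models without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) explains an observation in $\mathbb R^D$ as the sum of a subset of $K$ unknown feature vectors, plus noise. When $K>D$, tractable estimators have relied on independent coefficients or on limits to how often features occur together. We give a convex estimator that needs neither. Its main requirement on the dependence between features is that none of them is almost a function of the others.

For a Gaussian dictionary with $K\le D^c$ features, the guarantee covers every law of the binary code, fixed before the dictionary is drawn, under which at most $D^{1-\delta}$ features are active and no feature can be predicted from the rest with error below $D^{-c}$. The noise is conditionally centered and sub-Gaussian at scale $D^{-\delta/2}$. In time $D^{O(c^2/\delta)}$ we recover $K$, the dictionary to inverse polynomial accuracy, and the incidence matrix exactly. This follows from a theorem for deterministic dictionaries whose features can be read by linear probes. Over the class of models in that theorem, a statistical query lower bound matches the exponent of our running time up to a constant factor.

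## 1. Introduction

Latent feature models (Griffiths & Ghahramani, 2005) allow several hidden causes to act on one observation. The causes are rarely independent. One may imply another, two may exclude each other, and a large group may appear together almost always. There may also be many more causes than observed coordinates. We ask whether the features can still be recovered in polynomial time.

Most guarantees for LFMs require linearly independent feature vectors, so that $K\le D$. This holds for the spectral method of Tung & Smola (2014), the factorization algorithms of Slawski et al. (2013) and Kueng & Tropp (2019), and the eigenpair method of Jaffe et al. (2018). The Latent Feature Lasso of Yen et al. (2017), which is our starting point, was designed to avoid assumptions on the law of the codes. Its polynomial-time guarantee concerns risk. Its identifiability and exact recovery results concern noiseless data and again need rank $K$.

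The case $K>D$ has been studied as dictionary learning. Arora, Ge & Moitra (2014) treat sparsity below $\sqrt D$ with limited dependence between features. Barak et al. (2015) and Ma et al. (2016) reach almost linear sparsity by sum-of-squares methods. They assume that features seldom co-occur and that certain non-square moments of the code vanish. Novikov & White (2023) treat random dictionaries with random supports. The closest work is that of Awasthi & Vijayaraghavan (2018), who ask whether essentially arbitrary supports can be handled efficiently. Their algorithm needs a portion of random supports and independent symmetric values on each support. A binary code has no such values. Peng et al. (2026) study recovery by near-minimizers of a nonconvex dictionary learning loss.

We show that a modified Latent Feature Lasso recovers the model. We restrict its atoms to binary vectors that a linear probe can approximately read from the data, and we relax this set by a semidefinite program. Under the conditions of Section 5.1, the relaxation is tight up to inverse polynomial error: its optimum gives weight $\|w_k\|$ to the $k$-th true feature and no weight to anything else. The main idea is that rounding a nearly binary linear function preserves parallelograms. Consequently, a feature that only occasionally switches on and off in a fixed context still supplies a dual certificate against every atom.

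Several ingredients are borrowed. Convex dictionary learning over infinitely many atoms appears in Bach et al. (2008). Sum-of-squares relaxations of atomic norms were used for improper learning by Hazan & Ma (2016), and with dual certificates by Potechin & Steurer (2017). Readability by probes is a moment version of the linear accessibility of Garg et al. (2026). Our final rounding is standard tensor decomposition (Anandkumar et al., 2014). The contribution is theoretical, and the constants in our exponents are large.

## 2. Background

We observe $N$ independent copies of
$$x=W^Tz+e,\qquad z\in\{0,1\}^K,\quad z\sim P,$$
or $X=ZW+E$ in matrix form. The rows of $W$ are $w_1,\dots,w_K\in\mathbb R^D$, and the columns of $Z$ are $Z_1,\dots,Z_K$. Write $\bar x=W^Tz$ and $c_k=\|w_k\|$. Let $\mathbf 1_k$ be the $k$-th coordinate vector. For a scalar random variable, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

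With squared loss, the Latent Feature Lasso minimizes
$$\frac\tau2\operatorname{tr}X^T(M+N\tau I)^{-1}X+\lambda\sum_g\mu_g,\qquad M=\sum_{g\in\{0,1\}^N}\mu_g\,gg^T,\quad \mu\ge0. \tag{1}$$
The first term is the value of a ridge regression. If $G$ has columns $g$ with weights $\mu_g>0$, then
$$\operatorname{tr}X^T(M+N\tau I)^{-1}X=\min_V\ \frac{\|X-GV\|_F^2}{N\tau}+\sum_g\frac{\|V_{g,:}\|^2}{\mu_g}. \tag{2}$$

## 3. A Lasso over Readable Features

The estimator takes a size parameter $n$ and an interference level $\eta\in[1/n,\eta_0]$. Set
$$t=\Big\lceil\frac{\log n}{\log(1/\eta)}\Big\rceil,\quad m=At,\quad d=C_1m,\quad N=\lceil n^{C_2m}\rceil,\quad \kappa=n^{-B},\quad\tau=\kappa^2 .$$
Here $A,B,C_1,C_2,\eta_0$ are absolute constants fixed in the proof, and $A$ is even. Let
$$q(y)=y^2-y,\qquad \varphi(y)=\sum_{j=m}^{2m-1}\binom{2m-1}{j}y^j(1-y)^{2m-1-j}.$$
The polynomial $\varphi$ is the usual majority amplifier: $y^m$ divides $\varphi$, and $(1-y)^m$ divides $1-\varphi$. A probe $u\in\mathbb R^D$ defines the atom $g=g(u)\in\mathbb R^N$ with entries $g_i=\varphi(\langle u,x_i\rangle)$.

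In place of a measure on probes, we optimize over linear functionals $\Lambda$ on polynomials in $u$ of degree at most $d$. Let $\mathcal C$ be the cone of functionals that satisfy the following, whenever the argument has degree at most $d$:
$$\Lambda[f^2]\ge0,\qquad \Lambda[(1-\|u\|^2)f^2]\ge0\quad\text{for all polynomials } f, \tag{3}$$
$$\frac1N\sum_i\Lambda[\langle u,x_i\rangle^{2j}]\le n\Lambda[1]\quad\text{for all }j,\qquad \frac1N\sum_i\Lambda[q(\langle u,x_i\rangle)^m]\le n^{-A/2}\Lambda[1]. \tag{4}$$
With $M=\Lambda[gg^T]$, our estimator solves
$$\min_{\Lambda\in\mathcal C,\ \Lambda[1]\le n^3}\ F(\Lambda)=\operatorname{tr}X^T(M+N\tau I)^{-1}X+\Lambda[1]+\frac\kappa N\operatorname{tr}M. \tag{5}$$
This is (1) with $\lambda=\tau/2$, a different set of atoms, and a small sparsity term that breaks ties.

## 4. Algorithm

1. Find a feasible $\Lambda$ whose value in (5) is within $\tau$ of the minimum.
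2. Let $(U,\Sigma)$ collect the eigenpairs of $M/N$ with eigenvalue above $n^{-5}$, and let $\hat K$ be their number.
3. Form $T=\Lambda[(\Sigma^{-1/2}U^Tg/\sqrt N)^{\otimes3}]$. Draw $\xi\sim\mathcal N(0,I_{\hat K})$ and compute unit eigenvectors $v_k$ of the matrix $T(\cdot,\cdot,\xi)$.
4. Round each entry of $\sqrt N\,T(v_k,v_k,v_k)\,U\Sigma^{1/2}v_k$ to the nearer of $0$ and $1$. Call the result $\hat Z_k$.
5. Return $\hat Z$ and $\hat W=\arg\min_V\|X-\hat ZV\|_F$.

By a Schur complement, (5) is a semidefinite program of size $n^{O(t)}$. Its feasible set is bounded, and the uniform distribution on a small ball around $u=0$ is strictly feasible. Counting arithmetic operations as usual, the algorithm runs in time $n^{O(t)}$.

## 5. Analysis

### 5.1. Conditions

Assume $K,D\le n$ and $1/n\le c_k\le n$, together with the following.

**(A1) No feature is determined by the others.** For every $k$,
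$$\rho_k:=\sum_{z:\,z_k=0}\min\{P(z),P(z+\mathbf 1_k)\}\ge1/n .$$

**(A2) Probes.** There are unknown $u_k$ with $\|u_k\|\le1$ and $\|\langle u_k,\bar x\rangle-z_k\|_d\le\eta$.

**(A3) Noise.** $\mathbb E[e\mid z]=0$, and $\|\langle v,e\rangle\|_p\le\eta\sqrt{p/t}$ for all unit vectors $v$ and all $p\ge1$.

**(A4) Pairs.** For each $j\ne k$, either $\|w_j\pm w_k\|\le3/2$ for both signs, or
$$\sum_{z:\,z_j=z_k=0}\min\{P(z),P(z+\mathbf 1_j),P(z+\mathbf 1_k),P(z+\mathbf 1_j+\mathbf 1_k)\}\ge1/n.$$

**(A5) Null space property.** If $S$ is the support of a code of positive probability, then for all $v\in\mathbb R^K$,
$$\sum_{k\in S}c_k|v_k|\le\tfrac12\sum_{k\notin S}c_k|v_k|+n\|W^Tv\|.$$

The number $\rho_k$ is exactly the smallest error probability of any predictor of $z_k$ from the other coordinates. Some condition of this kind is necessary, since $z_1\equiv z_2$ would reveal only $w_1+w_2$.

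Condition (A1) permits nested features, exclusive features, and correlations of $1-1/\mathrm{poly}(n)$. For example, start with any law $P_0$ having at most $s$ active features, and with probability $\epsilon\le1/2$ delete one active feature at random. Then $\rho_k\ge\epsilon P_0(z_k=1)/s$. The condition does exclude laws with a constant number of active features, because the count then determines each coordinate.

### 5.2. Parameter Recovery under Noise

**Theorem 1.** *Under the conditions of Section 5.1, with probability at least $1-1/(2n)$, every $\Lambda$ allowed in Step 1 satisfies*
$$N^{-r/2}\Big\|\Lambda[g^{\otimes r}]-\sum_kc_kZ_k^{\otimes r}\Big\|_F\le n^{C}\kappa^{1/4},\qquad r=2,3,$$
*where $C$ is an absolute constant that does not depend on $B$.*

**Theorem 2.** *Under the same conditions, the algorithm uses $n^{O(t)}$ samples and time. With probability at least $1-1/n$ it returns $\hat K=K$. On the same event, after a permutation of the features, $\|\hat W-W\|_F\le n^{-2}$ and $\hat Z$ differs from $Z$ in at most $N/n^2$ entries.*

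The time is polynomial whenever $\eta$ is a fixed negative power of $n$.

### 5.3. Random Dictionaries

For sparse codes and a Gaussian dictionary, conditions (A2), (A4) and (A5) hold with high probability after a fixed rescaling.

**Theorem 3.** *Fix $c\ge1$ and $\delta\in(0,1)$, and let $D$ be sufficiently large. Let $K\le D^c$, and let $P$ be any law with at most $D^{1-\delta}$ active features and $\min_k\rho_k\ge D^{-c}$. After $P$ is fixed, draw $W$ with independent $\mathcal N(0,1/D)$ entries. Given $W$, suppose that $\mathbb E[e\mid z]=0$ and $\|\langle v,e\rangle\|_p\le D^{-\delta/2}\sqrt p$ for all unit $v$ and $p\ge1$.*

*Then $D^{O(c^2/\delta)}$ samples and time suffice to recover $K$ and $Z$ exactly, and $W$ to Frobenius error $D^{-2}$, up to a permutation. The success probability, over $W$, the sample and the algorithm, is $1-O(1/D)$.*

The noise energy may be of order $D^{1-\delta}$, which is the energy of the largest permitted signal.

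### 5.4. A Lower Bound

A statistical query (SQ) algorithm accesses the law of $x$ only through expectations of functions with values in $[-1,1]$. Each is answered up to an additive tolerance.

**Theorem 4.** *Fix $\delta\in(0,1/20]$ and let $D$ be sufficiently large. Put $n=D^2$ and $\eta=D^{-\delta/2}$, so that $t=\lceil4/\delta\rceil$. There is a family of models with $K=\lceil D^\delta\rceil$ that satisfy the conditions of Section 5.1 and have the following property. Any SQ algorithm that distinguishes them from pure noise $\mathcal N(0,D^{-2\delta}I)$ with probability $2/3$ makes $2^{D^{\Omega(1)}}$ queries, or a query of tolerance at most $D^{-1/(10\delta)}=n^{-\Omega(t)}$.*

Thus, for SQ algorithms, the exponent in Theorem 2 has the right order even for deciding whether $K=0$. The lower bound concerns the class in Section 5.1. We do not claim it for Gaussian dictionaries.

## 6. Appendix

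### 6.1. Comparison of Guarantees

| Method | Allows $K>D$ | Main requirement on the codes |
|---|---|---|
| Tung & Smola | no | independent features |
| Kueng & Tropp | no | Schur independence (noiseless data) |
| Barak et al.; Ma et al. | yes | rare co-occurrence, vanishing non-square moments |
| Awasthi & Vijayaraghavan | yes | sparsity, some random supports, independent symmetric values |
| Theorem 3 (Gaussian $W$) | yes | sparsity, binary values, no feature determined by the others |

### 6.2. Proof of Theorem 1

**Conventions.** We choose the constants in the order $C_1,B,A,C_2,\eta_0$. The algebraic identities below have degree at most an absolute multiple of $m$, and $C_1$ is chosen to accommodate them.

The exponent in $n^{O(1)}$ never depends on $A$ or $B$. A quantity is *negligible* if it is at most $n^{O(B)-\Omega(A)}$. We take $A$ so large that all negligible errors are at most $\tau^2$.

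Note that $\eta^m\le n^{-A}$ and $t\le2\log n/\log(1/\eta)$. By taking $\eta_0$ small, we may therefore assume that $n$ is large and that every factor $C^m$ below is at most $\sqrt n$, even when $C$ depends on $A$.

By (3), every $\Lambda\in\mathcal C$ obeys Cauchy–Schwarz. For vector-valued polynomials this gives
$$\|\Lambda[f\otimes f']\|_F^2\le\Lambda[\|f\|^2]\,\Lambda[\|f'\|^2].$$
Also $\Lambda[\|u\|^{2j}]\le\Lambda[1]$, and hence $|\Lambda[u^\gamma]|\le\Lambda[1]$ for every monomial $u^\gamma$.

For $f,f'\in\mathbb R^N$ and a matrix $Y$ with $N$ rows, write $\langle f,f'\rangle_N=f^Tf'/N$, $\langle f,Y\rangle_N=Y^Tf/N$ and $\|Y\|_N^2=\|Y\|_F^2/N$.

**Switching a feature.** On codes with $z_k=0$, define the law $\nu_k(z)=\min\{P(z),P(z+\mathbf 1_k)\}/\rho_k$. Put
$$h_k(z)=(2z_k-1)\,\nu_k(z-z_k\mathbf 1_k)/P(z).$$
Then $|h_k|\le n$, and for every function $f$,
$$\mathbb E[h_k(z)f(z)]=\mathbb E_{z\sim\nu_k}[f(z+\mathbf 1_k)-f(z)]. \tag{6}$$
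In particular $\mathbb E[h_jz_k]=1_{j=k}$. We also write $h_k\in\mathbb R^N$ for the vector of sample values.

**Sampling.** Consider the variables $h_jz_k$, $z_ke_l$, $\|e\|^2$, and $\omega x^\gamma$ with $\omega\in\{1,h_k,e_l\}$ and $|\gamma|\le d$. There are $n^{O(m)}$ of them, each of variance $n^{O(m)}$. Given any constant $C_3$, Chebyshev's inequality shows that for large $C_2$ all their sample means are within $n^{-C_3m}$ of their expectations, with probability at least $1-n^{-2}$. We work on this event.

All polynomials in $u$ used below have coefficients of total size $n^{O(m)}$. When $\Lambda[1]\le n^3$, we may therefore exchange these sample means and expectations inside $\Lambda$ at negligible cost, uniformly in $\Lambda$.

**Null polynomials.** For a random polynomial $G$ in $u$, define the seminorm
$$|||G|||=\sup\{(\mathbb E\,\Lambda[G^2])^{1/2}:\Lambda\in\mathcal C,\ \Lambda[1]=1\}.$$
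The expectation is over fresh randomness, with the sample fixed. Call $G$ *null* if $|||G|||$ is negligible. By (3), taking a conditional expectation does not increase this seminorm.

A random vector is *admissible* if it has the law of $x$, or if its law is at most $n$ times that of $\bar x$. For example, if $z\sim\nu_k$, then both $W^Tz$ and $W^Tz+w_k$ are admissible.

A *tame* polynomial is a polynomial of degree $O(m)$ in $O(1)$ forms $\langle u,v_i\rangle$, with fixed coefficients of total absolute value $2^{O(m)}$. Each $v_i$ must be admissible or distributed as $e$. Their joint law is arbitrary.

**Lemma 1.** *A tame $G$ has $|||G|||\le n^{O(1)}$. The product of a null tame polynomial and a tame polynomial is null. The polynomial $\langle u,e\rangle^m$ is null, and so is $q(\langle u,v\rangle)^m$ for every admissible $v$.*

*Proof.* We use two known facts.

- For nonnegative integers $\gamma_i$ with sum $j\ge1$, the form $\sum_i(\gamma_i/j)y_i^{2j}-\prod_iy_i^{2\gamma_i}$ is a sum of squares (Hurwitz, 1891).
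- If $e$ is centered and $\|\langle v,e\rangle\|_p\le s\sqrt p$ for all unit $v$ and $p\ge1$, then $(Cs\sqrt p)^p\|u\|^p-\mathbb E\langle u,e\rangle^p$ is a sum of squares for every even $p$, with $C$ universal (Diakonikolas et al., 2025).

Let $\Lambda[1]=1$, $y=\langle u,x\rangle$ and $y_e=\langle u,e\rangle$. By the second fact and (A3), $\mathbb E\Lambda[y_e^{2j}]\le(C'\eta)^{2j}$ for $2j\le d$, where $C'$ depends only on $A$ and $C_1$. In particular $y_e^{m/2}$ is null. By (4), $\mathbb E\Lambda[y^{2j}]\le2n$ and $q(y)^{m/2}$ is null.

The first fact and the triangle inequality now bound the seminorm of any polynomial in $y,y_e$ of degree at most $d/2$ by $\sqrt{2n}$ times its coefficient sum. Applying this to $(y-y_e)^j$ bounds the even moments of $\langle u,\bar x\rangle$ by $n^{O(1)}$. The same then holds for every admissible vector. Another use of the first fact proves the claim about tame polynomials.

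The claim about products follows from $|||GH|||^2\le|||G|||\cdot|||GH^2|||$.

Finally, $q(y-y_e)=q(y)+y_e(y_e+1-2y)$. Every term in the $m$-th power of this sum is divisible by $q(y)^{m/2}$ or by $y_e^{m/2}$. Thus $q(\langle u,\bar x\rangle)^m$ is null. Passing to a dominated law multiplies its squared seminorm by at most $n$. ∎

Let $v_1,\dots,v_r$ be admissible, with $r\le8$, and put $y_i=\langle u,v_i\rangle$. Call a pattern $\sigma\in\{0,1\}^r$ *excluded* if some $\theta\in\{0,\pm1\}^r$ satisfies
$$\Big\|\sum_i\theta_iv_i\Big\|\le\langle\theta,\sigma\rangle-\tfrac12\quad\text{almost surely}.$$

**Lemma 2.** *If a fixed polynomial $\Phi$ vanishes on all patterns that are not excluded, then $\Phi(\varphi(y_1),\dots,\varphi(y_r))$ is null. Moreover, $\varphi(\langle u,x\rangle)-\varphi(\langle u,\bar x\rangle)$ is null.*

*Proof.* Put $\varphi_1=\varphi$, $\varphi_0=1-\varphi$ and $I_\sigma=\prod_i\varphi_{\sigma_i}(y_i)$. Then $\sum_\sigma I_\sigma=1$. Both $I_\sigma(y_i-\sigma_i)^m$ and $I_\sigma(\varphi(y_i)-\sigma_i)$ are tame multiples of $q(y_i)^m$, so they are null. Hence $\Phi(\varphi(y_1),\dots,\varphi(y_r))$ differs from $\sum_\sigma\Phi(\sigma)I_\sigma$ by a null polynomial. It suffices to show that $I_\sigma$ is null when $\sigma$ is excluded.

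Let $v=\sum_i\theta_iv_i$ and $\Delta=\sum_i\theta_i(\sigma_i-y_i)=\langle\theta,\sigma\rangle-\langle u,v\rangle$. Every term in the multinomial expansion of $\Delta^{rm}$ contains some factor $(\sigma_i-y_i)^m$. So $I_\sigma\Delta^{rm}$ is null.

The polynomial $2\Delta-1$ is a nonnegative constant plus
$$2(\|v\|-\langle u,v\rangle)=\|v\|\Big(\big\|u-v/\|v\|\big\|^2+1-\|u\|^2\Big),$$
which we read as $0$ if $v=0$. Thus (3) gives $\Lambda[I_\sigma^2(2\Delta-1)]\ge0$.

The univariate polynomial $s^{2rm}-1-2rm(s-1)$ is nonnegative, so it is a sum of squares. Substituting $s=2\Delta$ gives
$$\Lambda[I_\sigma^2]\le\Lambda[I_\sigma^2(2\Delta)^{2rm}].$$
Taking expectations shows that $I_\sigma$ is null.

For the last claim take $(v_1,v_2)=(x,\bar x)$. If $\sigma_1\ne\sigma_2$, then $(\sigma_1-y_1)-(\sigma_2-y_2)+\langle u,e\rangle=\pm1$. Raise this identity to the power $3m$ and multiply by $I_\sigma$. Each term contains the $m$-th power of one of the three summands, so $I_\sigma$ is null. Now take $\Phi(\sigma)=\sigma_1-\sigma_2$. ∎

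Define the response of an atom to feature $k$ by
$$\alpha_k(u)=\mathbb E\,\psi_k,\qquad\psi_k=\varphi(\langle u,W^Tz+w_k\rangle)-\varphi(\langle u,W^Tz\rangle),\quad z\sim\nu_k .$$
We call the pair of points in $\psi_k$ a *$k$-edge*.

**Lemma 3.** *The following polynomials are null:*

(a) *$\alpha_k^3-\alpha_k$, $\ \alpha_j\alpha_k$ for $j\ne k$, and $\varphi(\langle u,x\rangle)^2-\varphi(\langle u,x\rangle)$;*

(b) *$\langle h_k,g\rangle_N-\alpha_k$, and each coordinate of $\langle g,E\rangle_N$.*

*Proof.* (a) Two $k$-edges form a parallelogram, so a signed sum of their four endpoints is zero. A pattern that is not excluded must therefore have the same increment along both edges. This increment lies in $\{0,\pm1\}$. For three independent $k$-edges, Lemma 2 shows that $\psi_k\psi_k'\psi_k''-\psi_k$ is null. Its expectation is $\alpha_k^3-\alpha_k$.

Next take a $j$-edge and an independent $k$-edge. Consider a pattern whose increments $\epsilon_j,\epsilon_k$ along them are both nonzero.

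Under the first alternative in (A4), choose $\theta$ so that $\sum_i\theta_iv_i=\epsilon_jw_j+\epsilon_kw_k$ and $\langle\theta,\sigma\rangle=2$. This excludes the pattern.

Under the second alternative, draw $z$ with probability proportional to the minimum in (A4). Adjoin the four admissible points $W^Tz+\{0,w_j,w_k,w_j+w_k\}$. If the pattern were not excluded, the parallelogram relations would force its values on them to be $\sigma_0+\{0,\epsilon_j,\epsilon_k,\epsilon_j+\epsilon_k\}$. These numbers span an interval of length $2$, which is impossible.

In both cases $\psi_j\psi_k$ is null, and so is its expectation $\alpha_j\alpha_k$. The third polynomial in (a) is null by Lemma 2 with $r=1$.

(b) Let $J=\varphi(\langle u,x\rangle)-\varphi(\langle u,\bar x\rangle)$. By (6) and $\mathbb E[e\mid z]=0$, the population versions of these polynomials are $\mathbb E[h_kJ]$ and $\mathbb E[e_lJ]$. For a scalar random variable $\omega$, Cauchy–Schwarz gives $|||\mathbb E[\omega J]|||\le\|\omega\|_2\,|||J|||$. Lemma 2 and the sampling bound finish the proof. ∎

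Products of the $\alpha_k$ are expectations of tame polynomials in independent edges. So in any expression of bounded degree in the $\alpha_k$ and $g_i$, with coefficient sum $n^{O(1)}$, we may apply the rules
$$\alpha_k^3\equiv\alpha_k,\qquad\alpha_j\alpha_k\equiv0\ \ (j\ne k),\qquad g_i^2\equiv g_i \tag{7}$$
inside a feasible $\Lambda$. The absolute error, averaged over $i$, is negligible.

**Step 1: comparison with the true model.** Let $\Lambda^*[f]=\sum_kc_kf(u_k)$. By (A2) and (A3), $\|\langle u_k,x\rangle-z_k\|_d\le C'\eta$. Hence $\mathbb E\langle u_k,x\rangle^{2j}\le\sqrt n$ for $2j\le d$, and $\mathbb E\,q(\langle u_k,x\rangle)^m\le n^{1-A}$. The sampling bound shows that $\Lambda^*$ is feasible.

For $z_k\in\{0,1\}$, the polynomial $\varphi(z_k+s)-z_k$ is divisible by $s^m$ and has coefficient sum $2^{O(m)}$. By Markov's inequality, with probability at least $1-n^{-2}$, all the errors $\|g(u_k)-Z_k\|_N$ are negligible.

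Put $R=\sum_kc_k$ and $L=\frac1N\sum_{i,k}c_kZ_{ik}$. Both are at most $n^2$. Taking $V=W$ in (2) gives, up to a negligible error,
$$F(\Lambda^*)\le\|E\|_N^2/\tau+2R+\kappa L .$$

Now let $\Lambda$ be as in the theorem. Define
$$\beta(u)=X^T(M+N\tau I)^{-1}g(u),\qquad \hat X=\Lambda[g\beta^T]=M(M+N\tau I)^{-1}X .$$
Direct substitution shows that the first term of $F(\Lambda)$ equals $\|X-\hat X\|_N^2/\tau+\Lambda[\|\beta\|^2]$. In particular $\Lambda[\|\beta\|^2]\le n^{O(1)}/\tau$.

By Lemma 3(b), $\frac1N\operatorname{tr}E^T\hat X=\Lambda[\beta^T\langle g,E\rangle_N]$ is negligible. By the sampling bound, so is $\frac1N\operatorname{tr}E^TZW$. Writing $\Gamma=\|\hat X-ZW\|_N$, we have $\|X-\hat X\|_N^2=\|E\|_N^2+\Gamma^2$ up to a negligible error. The noise term cancels from $F(\Lambda)\le F(\Lambda^*)+\tau$, leaving
$$\Gamma^2/\tau+\Lambda[\|\beta\|^2]+\Lambda[1]+\kappa\Lambda[\|g\|_N^2]\le2R+\kappa L+2\tau. \tag{8}$$

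**Step 2: the dual certificate.** Up to negligible errors, $\langle h_k,ZW\rangle_N=w_k$ and $\langle h_k,\hat X\rangle_N=\Lambda[\alpha_k\beta]$. Since $\|h_k\|_N\le n$,
$$\|\Lambda[\alpha_k\beta]-w_k\|\le n\Gamma+\tau^2. \tag{9}$$
Put $b=\sum_k\alpha_kw_k/c_k$ and $a=\sum_k\alpha_k^2$. By (9), $\Lambda[\langle b,\beta\rangle]\ge R-n^2\Gamma-n\tau^2$. By (7), $\|b\|^2\equiv a$ and $1-a\equiv(1-a)^2$. Therefore
$$\Lambda[\|\beta\|^2]+\Lambda[1]\ge\Lambda[\|\beta-b\|^2]+\Lambda[(1-a)^2]+2R-2n^2\Gamma-\tau .$$
Insert this in (8) and use $2n^2\Gamma\le\Gamma^2/(2\tau)+2n^4\tau$. We obtain
$$\frac{\Gamma^2}{2\tau}+\Lambda[\|\beta-b\|^2]+\Lambda[(1-a)^2]+\kappa\big(\Lambda[\|g\|_N^2]-L\big)\le3n^4\tau. \tag{10}$$
Recall that $\tau=\kappa^2$ and $L\le n^2$. Each of the first three terms in (10) is thus at most $n^{O(1)}\kappa$, and
$$\Lambda[\|g\|_N^2]\le L+3n^4\kappa. \tag{11}$$

In the rest of this proof, $\varepsilon$ denotes any bound of the form $n^{O(1)}\sqrt\kappa$. Let $\lambda_k=\Lambda[\alpha_k^2]$. Replacing $\beta$ by $b$ in (9) costs $\varepsilon$, and $\alpha_kb\equiv\alpha_k^2w_k/c_k$. Hence $|\lambda_k-c_k|\le\varepsilon$.

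**Step 3: identifying the atoms.** Define $Y_{ik}=\Lambda[\alpha_kg_i]/c_k$. Then $YW=\Lambda[gb^T]$, so (10), (11) and Cauchy–Schwarz give $\|(Y-Z)W\|_N\le\varepsilon$.

By (7),
$$((\alpha_k^2\pm\alpha_k)g_i)^2\equiv2(\alpha_k^2\pm\alpha_k)g_i,\qquad((1-a)g_i)^2\equiv g_i^2-ag_i .$$
Since $\Lambda$ is nonnegative on squares,
$$c_k|Y_{ik}|\le\Lambda[\alpha_k^2g_i],\qquad\sum_k\Lambda[\alpha_k^2g_i]\le\Lambda[g_i^2], \tag{12}$$
up to errors whose average over $i$ is negligible. With (11), this yields $\frac1N\sum_{i,k}c_k|Y_{ik}|\le L+\varepsilon$.

Write $\|v\|_c=\sum_kc_k|v_k|$. For a code $z$ with support $S$, we have $\|z+v\|_c-\|z\|_c\ge\|v_{S^c}\|_c-\|v_S\|_c$. Together with (A5), this implies
$$\|v\|_c\le3(\|z+v\|_c-\|z\|_c)+4n\|W^Tv\| .$$
Apply this to each row of $Y-Z$ and average. The result is $\frac1N\sum_{i,k}c_k|Y_{ik}-Z_{ik}|\le\varepsilon$. Expanding the square and using (7), (11) and (12),
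$$\sum_k\Lambda[\alpha_k^2\|g-Z_k\|_N^2]\le L-\frac2N\sum_{i,k}c_kY_{ik}Z_{ik}+\frac1N\sum_{i,k}\lambda_kZ_{ik}+\varepsilon\le n^{O(1)}\sqrt\kappa. \tag{13}$$

**Step 4: moments.** We have the identity
$$\Lambda[g^{\otimes r}]-\sum_kc_kZ_k^{\otimes r}=\Lambda[(1-a)g^{\otimes r}]+\sum_k\Lambda[\alpha_k^2(g^{\otimes r}-Z_k^{\otimes r})]+\sum_k(\lambda_k-c_k)Z_k^{\otimes r}.$$
Telescope each difference of tensor powers, so that every resulting term has a factor $\alpha_k(g-Z_k)$. By Lemma 1 and the sampling bound, $\Lambda[\|g\|_N^{2j}]$ and $\Lambda[\alpha_k^2\|g\|_N^{2j}]$ are $n^{O(1)}$ for $j\le3$. Cauchy–Schwarz, (10) and (13) now bound the right side by $N^{r/2}n^{O(1)}\kappa^{1/4}$. The total failure probability is at most $2n^{-2}$. ∎

### 6.3. Proof of Theorem 2

Here $\approx$ means equality up to $n^{O(1)}\kappa^{\Omega(1)}$ in norm.

For $v\in\mathbb R^K$, the number $\langle h_j,Zv\rangle_N$ equals $v_j$ up to a negligible multiple of $\|v\|$. Since $\|h_j\|_N\le n$, it follows that $\|Zv\|_N\ge\|v\|/(2n^{3/2})$. Let $Q$ have columns $Q_k=\sqrt{c_k/N}\,Z_k$. Then $QQ^T$ has exactly $K$ nonzero eigenvalues, each at least $n^{-4}/4$.

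By Theorem 1, $M/N\approx QQ^T$. Weyl's inequality gives $\hat K=K$ and $UU^TQ\approx Q$. The square matrix $H=\Sigma^{-1/2}U^TQ$ satisfies $HH^T\approx I$, so it is close to an orthogonal matrix with columns $o_k$. The case $r=3$ of Theorem 1 then gives
$$T\approx\sum_kc_k^{-1/2}o_k^{\otimes3}.$$

The numbers $c_k^{-1/2}\langle o_k,\xi\rangle$ are independent Gaussians of variance at least $1/n$. With probability at least $1-n^{-2}$, they are pairwise at least $n^{-5}$ apart and $\|\xi\|\le n$. By the Davis–Kahan theorem, after relabeling, $v_k\approx\pm o_k$. With the same sign,
$$T(v_k,v_k,v_k)\approx\pm c_k^{-1/2},\qquad U\Sigma^{1/2}v_k\approx\pm Q_k .$$
Their product is $\approx Z_k/\sqrt N$. Rounding at most doubles the error in each entry, so $\|\hat Z-Z\|_N\approx0$.

Finally,
$$\hat W-W=(\hat Z^T\hat Z/N)^{-1}\,\hat Z^T\big((Z-\hat Z)W+E\big)/N\approx0,$$
because the inverse has norm $n^{O(1)}$, $\|E\|_N\le n^{O(1)}$, and $Z^TE/N$ is negligible. We choose $B$ so that all these perturbation steps apply and the final errors are at most $n^{-2}$. ∎

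### 6.4. Proof of Theorem 3

Take $n=D^c$, $\eta=D^{-\delta/4}$ and $s=\lfloor D^{1-\delta}\rfloor$. Then $t=\lceil4c/\delta\rceil$. We run the algorithm on $1.01X$ and scale the output back. Conditions (A1) and (A3) hold by assumption for large $D$.

Since $s\log K=o(D)$, the matrix $W^T$ has the restricted isometry property of order $2s$ with constant $0.01$, except with probability $e^{-\Omega(D)}$. This property implies
$$\|v_S\|_1\le0.1\|v_{S^c}\|_1+2\sqrt s\,\|W^Tv\|\qquad\text{whenever }|S|\le s$$
(Foucart & Rauhut, 2013, Theorems 9.2 and 6.13). It also gives $\|w_k\|^2\in[0.99,1.01]$ and $1.01\|w_j\pm w_k\|\le3/2$. Thus (A4) and (A5) hold for the scaled dictionary.

For (A2), take $u_k=w_k/1.01$. The error of this probe is
$$\zeta_k=(\|w_k\|^2-1)z_k+\Big\langle w_k,\sum_{l\ne k}z_lw_l\Big\rangle .$$
Fix $z$ and condition on $w_k$. The second term is then a centered Gaussian of variance at most $\|w_k\|^2D^{-\delta}$. The first term has $L_d$ norm $O_d(D^{-1/2})$. Since $P$ does not depend on $W$,
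$$\mathbb E_W\mathbb E_z|\zeta_k|^d=O_d(D^{-\delta d/2}).$$
By Markov's inequality and a union bound, (A2) fails with probability $O_d(KD^{-\delta d/4})=O(D^{-c})$, as $d\ge2t$. So Theorem 2 applies, with running time $D^{O(c^2/\delta)}$.

To recover $Z$ exactly, threshold $\langle\hat w_k,x_i\rangle$ at $1/2$. By Gaussian and sub-Gaussian tail bounds, outside an event of probability $N(K+D)e^{-\Omega(D^\delta)}$ we have $|\langle w_k,x_i\rangle-Z_{ik}|\le1/3$ and $\|x_i\|\le3\sqrt D$ for all $i,k$. Since $\|\hat w_k-w_k\|\le D^{-2}$, every entry is then correct. ∎

### 6.5. Proof of Theorem 4

We use the following special case of Theorem 1.5 and Proposition 3.1 of Diakonikolas et al. (2023). Let $\ell$ be even, and let $r,\ell\le D^{1/5}/\log D$. Suppose a law on $\mathbb R^r$ has the moments of the standard Gaussian up to degree $\ell$. Embed it in $\mathbb R^D$ by a uniformly random isometry, and add an independent standard Gaussian on the orthogonal complement. Then distinguishing the result from $\mathcal N(0,I_D)$ requires $2^{D^{\Omega(1)}}$ queries or tolerance $O((r+\ell)^{\ell/2}D^{-3\ell/20})$.

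Let $\ell$ be the largest even integer below $1/\delta$. Put $\pi=1/D$ and $\sigma=D^{-\delta}$.

**Codes.** Give each support $S$ with $|S|\le\ell$ the probability
$$\sum_{j=0}^{\ell-|S|}(-1)^j\binom{K-|S|}{j}\pi^{|S|+j}=(1+o(1))\,\pi^{|S|}.$$
By inclusion–exclusion, this defines a law under which any $\ell$ coordinates of $z$ are independent Bernoulli$(\pi)$ variables.

**Dictionary.** Let $w_k$ be the image of $\mathbf 1_k-\frac1K\sum_j\mathbf 1_j$ under a uniformly random isometry from the sum-zero subspace of $\mathbb R^K$ into $\mathbb R^D$. Then $\sum_kw_k=0$ and $\langle w_j,w_k\rangle=1_{j=k}-1/K$.

**Noise.** The cumulants of $(z_k-\pi)/\sigma$ up to order $\ell$ are $O_\ell(\pi\sigma^{-\ell})=o(1)$. Subtracting them from the Gaussian cumulants specifies a moment vector within $o(1)$ of the Gaussian one.

The Gauss–Hermite rule with $\ell+1$ nodes has positive weights and matches the Gaussian moments through order $\ell$. Its Vandermonde matrix is invertible. A small change of the weights therefore gives a bounded, centered variable with the specified moments. Let $Y_1,\dots,Y_K$ be copies of this variable, independent of each other and of $z$. Set
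$$e=\sigma\Big(\sum_kY_kw_k+\xi^\perp\Big),$$
where $\xi^\perp$ is an independent standard Gaussian orthogonal to all the $w_k$.

**Conditions.** Condition (A1) holds because $\min\{P(0),P(\mathbf 1_k)\}\ge\pi/2$. Condition (A2) holds with $u_k=w_k$, whose error is at most $\ell/K$. Condition (A3) holds because $e$ is independent of $z$, centered, and sub-Gaussian at scale $O_\ell(\sigma)$. Condition (A4) holds because $\|w_j\pm w_k\|\le\sqrt2$.

For (A5), let $\bar v$ be the mean entry of $v$. Then $|v_k-\bar v|\le\|W^Tv\|$ for every $k$. When $K\ge3\ell$ and $|S|\le\ell$, this gives
$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1+(K+\ell)\|W^Tv\|.$$
The weights $c_k$ are equal and at most $1$, so (A5) follows.

**Hardness.** Since $\sum_kw_k=0$,
$$x/\sigma=\sum_k\big(Y_k+(z_k-\pi)/\sigma\big)w_k+\xi^\perp .$$
The coefficient vector matches $\mathcal N(0,I_K)$ in all moments up to degree $\ell$. Its projection onto the sum-zero subspace therefore matches the standard Gaussian there. Apply the cited result with $r=K-1$. Because $\delta\le1/20$ and $\ell\ge0.9/\delta$, the tolerance is
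$$O_\ell\big(D^{\delta\ell/2-3\ell/20}\big)=O_\ell(D^{-\ell/8}),$$
which is at most $D^{-1/(10\delta)}$ for large $D$. ∎
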